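# An Elementary Proof of the Asymptotic Convexity of Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsiao, Calder and Hero proved that the Pareto fronts of a random sample are asymptotically convex when its density is continuous, positive, separable and log-concave. Their proof rests on the Bollobás–Winkler theorem on longest chains and on Prékopa's theorem. We give a short, self-contained proof that cites neither, and that uses no Poisson process, ergodic theorem or exponential concentration inequality. One counting inequality controls both the mean and the variance of the Pareto depth. A separate argument, based on a known continuum limit, shows that separability can be dropped.

## I. Introduction

Sorting data into successive Pareto fronts is a standard way to rank items under several criteria. Hsiao, Calder and Hero [1] applied it to image retrieval with multiple queries. The method gains most over a weighted sum of the criteria when the fronts are not convex, so it matters which distributions produce convex fronts. The main theorem of [1] gives a sufficient condition. For a continuous, positive, separable and log-concave density on $[0,1]^d$, the rescaled Pareto depth converges almost surely to a quasiconcave function.

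Most of the difficulty lies in the existence of the limit. For the uniform density this is the law of large numbers for the longest chain among random points, so every proof must either establish that law or quote it. The proof in [1] quotes it.

In this paper we prove the whole theorem from first principles. The key observation is that *the points whose individual deletion shortens the longest chain are no more numerous than the points of that chain*. Read in $L^2$, this bounds the variance of the chain length by its mean. Read in $L^1$, it compares the means at different sample sizes, which makes Poissonization unnecessary. Beyond this we use only conditional expectation, Jensen's inequality, the strong law for coin tosses and one-variable calculus.

Section II reviews earlier proofs and credits the ideas we borrow. Sections III-A to III-C contain the complete proof. Section III-D, which that proof does not use, treats the non-separable case left open in [1]. Section IV concludes.

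## II. Related work

### A. Longest chains

Hammersley [2] proved the law of large numbers in the plane, and Bollobás and Winkler [3] extended it to all dimensions. The classical route passes to a Poisson process, applies subadditive ergodic theory [4], and returns to a fixed sample size. Almost sure convergence takes a further step, through an observation of Kesten or through concentration of measure [5], [6]. See [7, Sec. 3] for this history and [8, Sec. 3] for an expository account.

The closest argument to ours is that of Ambrus and Bárány [9] for convex chains. They also avoid Poisson processes and compare the lower and upper limits of the mean directly. They use Stirling's formula, Chernoff bounds and Talagrand's inequality, and must then compare mean and median. Here the three inequalities of Proposition 2 replace all of these tools.

Several of our ingredients are known. Counting chains, and concatenating them along the diagonal, go back to [2]. The series bound in our count also appears in [10]. The deletion inequality (5) is the standard self-bounding property, and our variance estimate is the Efron–Stein argument for self-bounding functions [11, Ch. 3], written out in full. The main saving comes from using the same inequality for the mean, where it gives the explicit comparison (4).

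### B. Pareto fronts

The identification of depth with chain length is Mirsky's argument [12], and is Proposition 1 of [1]. We keep from [1] the coordinatewise reduction to the uniform density. In place of Prékopa's theorem [13] we prove the classical one-dimensional fact that a log-concave density has a log-concave distribution function (see [14]). Calder, Esedoḡlu and Hero [15] found the continuum limit for non-separable densities, which we use only in Section III-D.

## III. Properties of Pareto fronts

Write $x\leqq y$ if $x_i\le y_i$ for every $i$, and let $[0,x]=\prod_i[0,x_i]$. Let $X_1,X_2,\dots$ be an i.i.d. sequence with density $f$ on $[0,1]^d$, and put $\mathcal X_n=\{X_1,\dots,X_n\}$. We discard the null event on which two sample points share a coordinate.

The Pareto fronts of $\mathcal X_n$ are produced in rounds. Round $k$ removes the set $\mathcal F_k$ of points that are minimal among those remaining. The *Pareto depth* $h_n(x)$ is the largest $k$ for which $\mathcal F_k$ meets $[0,x]$, and is zero if there is no such $k$.

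### A. Depth and chains

A *chain* is a set totally ordered by $\leqq$. For a finite set $S$, let $\ell(S)$ be the largest size of a chain in $S$.

**Proposition 1.** *For every $x\in[0,1]^d$ we have $h_n(x)=\ell(\mathcal X_n\cap[0,x])$.*

*Proof.* Let $S$ be the set of points left in $[0,x]$ at the start of a round, and suppose it is nonempty. Any remaining point below a point of $S$ also lies in $S$, so the round removes from $S$ exactly its minimal points. Every longest chain of $S$ contains exactly one of these, so $\ell(S)$ drops by exactly one. Hence $[0,x]$ is emptied in precisely $\ell(\mathcal X_n\cap[0,x])$ rounds. ∎

### B. The uniform density

Let $Y_1,Y_2,\dots$ be independent and uniform on $[0,1]^d$. Set $L_n=\ell(\{Y_1,\dots,Y_n\})$ and $a_n=\mathbb E L_n$, with $L_0=a_0=0$. Both sequences are nondecreasing.

**Proposition 2.** *There is a constant $c_d\in(0,\infty)$ such that*

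$$n^{-1/d}L_n\to c_d\quad\text{almost surely.}\tag{1}$$

*Moreover, for all integers $1\le m\le n$,*

$$a_n\le 2d\,n^{1/d},\tag{2}$$

$$\operatorname{Var}L_n\le a_n,\tag{3}$$

$$a_n\ge\big\lfloor (n/m)^{1/d}\big\rfloor\,(1-m^{-1/2})\,a_m.\tag{4}$$

*Proof of (2).* A given set of $k$ sample points is a chain when all $d$ coordinates order it in the same way, which has probability $(k!)^{1-d}$. Every subset of a longest chain is a chain, so the sample contains at least $2^{L_n}$ chains, counting the empty one. By Jensen's inequality,

$$2^{a_n}\le \mathbb E\,2^{L_n}\le\sum_{k=0}^n\binom nk (k!)^{1-d}\le\sum_{k\ge0}\Big(\frac{n^{k/d}}{k!}\Big)^{d}\le\Big(\sum_{k\ge0}\frac{n^{k/d}}{k!}\Big)^{d}=e^{d\,n^{1/d}}.$$

Take logarithms and use $\log 2>1/2$.

*Proof of (3).* Let $\xi_i\in\{0,1\}$ be the amount by which $L_n$ drops when $Y_i$ alone is deleted. Fix a longest chain. Deleting a point outside it leaves it intact, so

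$$\xi_1+\dots+\xi_n\le L_n.\tag{5}$$

Let $\Delta_i=\mathbb E[\,\cdot\mid Y_1,\dots,Y_i]-\mathbb E[\,\cdot\mid Y_1,\dots,Y_{i-1}]$. These are mutually orthogonal projections in $L^2$, and $L_n-a_n=\sum_{i\le n}\Delta_iL_n$. Since $L_n-\xi_i$ is a function of the points other than $Y_i$, independence gives $\Delta_i(L_n-\xi_i)=0$. Therefore

$$\operatorname{Var}L_n=\sum_{i=1}^n\mathbb E\big[(\Delta_i\xi_i)^2\big]\le\sum_{i=1}^n\mathbb E\,\xi_i^2=\sum_{i=1}^n\mathbb E\,\xi_i\le a_n.$$

*Proof of (4).* The expectation of (5) reads $n(a_n-a_{n-1})\le a_n$, which says that $a_n/n$ is nonincreasing. Since $a_n$ is nondecreasing,

$$a_j\ge a_m\min(j/m,1)\quad\text{for all } j\ge0.\tag{6}$$

Let $k=\lfloor(n/m)^{1/d}\rfloor$ and consider the diagonal cubes $(\frac{r-1}k,\frac rk]^d$ for $1\le r\le k$. The number $N$ of sample points in any one of them is binomial, with mean $\mu=n/k^d\ge m$ and variance at most $\mu$. Given $N$, these points are independent and uniform in that cube, so their longest chain has conditional mean $a_N$. Chains from the $k$ cubes concatenate, and hence $a_n\ge k\,\mathbb E\,a_N$. By (6),

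$$\frac{\mathbb E\,a_N}{a_m}\ge\mathbb E\min\Big(\frac N\mu,1\Big)\ge1-\frac{\mathbb E|N-\mu|}{\mu}\ge1-\mu^{-1/2}\ge1-m^{-1/2}.$$

*Proof of (1).* Fix $m$, divide (4) by $n^{1/d}$, and let $n\to\infty$ to get

$$\liminf_{n\to\infty}\frac{a_n}{n^{1/d}}\ge(1-m^{-1/2})\frac{a_m}{m^{1/d}}.$$

Taking the upper limit in $m$ shows that $a_n/n^{1/d}$ has a limit $c_d$. It is finite by (2), and positive by the case $m=2$.

Now put $n_j=j^{2d}$. By (2) and (3),

$$\mathbb E\sum_{j\ge1}\Big(\frac{L_{n_j}-a_{n_j}}{j^2}\Big)^2\le\sum_{j\ge1}\frac{2d}{j^2}<\infty.$$

The terms of the random series therefore tend to zero, so $L_{n_j}/j^2\to c_d$ almost surely. For $n_j\le n\le n_{j+1}$, the ratio $L_n/n^{1/d}$ lies between $L_{n_j}/(j+1)^2$ and $L_{n_{j+1}}/j^2$. This proves (1). ∎

### C. Convexity of the fronts

The following definition and theorem are those of [1].

**Definition 1.** A density $f$ on $[0,1]^d$ *yields macroscopically convex Pareto fronts* if $n^{-1/d}h_n(x)$ has an almost sure limit $U(x)\in\mathbb R$ for every $x$, and $U$ is quasiconcave, meaning that every set $\{U\ge a\}$ is convex.

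**Theorem 1.** *Every continuous log-concave density $f:[0,1]^d\to(0,\infty)$ of the form $f(x)=f_1(x_1)\cdots f_d(x_d)$ yields macroscopically convex Pareto fronts.*

*Proof.* Normalize each $f_i$ to have integral one. It is then a positive multiple of the restriction of $f$ to a line segment, so it is positive, continuous and log-concave. Put $F_i(t)=\int_0^tf_i$ and $F(x)=\prod_iF_i(x_i)$. We first show that

$$n^{-1/d}h_n(x)\to U(x):=c_dF(x)^{1/d}\quad\text{almost surely.}\tag{7}$$

If some $x_i=0$, both sides vanish almost surely. Otherwise, the successive sample points that land in $[0,x]$ form an infinite i.i.d. sequence with the product density $f/F(x)$ on that box. The map $z\mapsto(F_i(z_i)/F_i(x_i))_{i\le d}$ is an order isomorphism onto $[0,1]^d$, and it sends these points to an i.i.d. uniform sequence $Y_1,Y_2,\dots$. By Proposition 1, $h_n(x)=L_{N_n}$, where $N_n=|\mathcal X_n\cap[0,x]|$. The strong law gives $N_n/n\to F(x)>0$ almost surely, so (7) follows from (1).

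It remains to show that $U$ is quasiconcave. For $0<t\le1$,

$$\frac{F_i(t)}{f_i(t)}=\int_0^t\frac{f_i(t-s)}{f_i(t)}\,ds.$$

For fixed $s$, the integrand is positive and nondecreasing in $t\in[s,1]$, because $\log f_i$ is concave. The range of integration also grows with $t$. Hence $(\log F_i)'=f_i/F_i$ is nonincreasing, and

$$\log U(x)=\log c_d+\frac1d\sum_{i=1}^d\log F_i(x_i)$$

is concave on $(0,1]^d$. For $a>0$, the set $\{U\ge a\}$ is a superlevel set of this concave function. For $a\le0$ it is the whole cube. In both cases it is convex. ∎

The exceptional null set can be chosen independently of $x$. Indeed, with probability one (7) holds at all rational points of the cube at once. It then holds everywhere, since each $h_n$ is monotone and $U$ is continuous.

### D. Non-separable densities

The authors of [1] raise the problem of removing separability. Unlike the proof above, our answer takes the existence of the limit from the literature.

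We use the following case of [15, Theorem 1], stated for $h_n$ by way of Proposition 1. Let $d\ge2$, and let the density $f$ be uniformly continuous on $(0,1)^d$ and zero elsewhere. Then almost surely $n^{-1/d}h_n\to c_dV$ uniformly, where

$$V(x)=\sup_\gamma J(\gamma),\qquad J(\gamma)=\int_0^1\big(f(\gamma(t))\,\gamma_1'(t)\cdots\gamma_d'(t)\big)^{1/d}dt.$$

The supremum is over $C^1$ curves $\gamma:[0,1]\to\mathbb R^d$ with $0\leqq\gamma'(t)\ne0$ for all $t$, and $\gamma(1)\leqq x$.

**Theorem 2.** *Every continuous log-concave density $f:[0,1]^d\to(0,\infty)$ yields macroscopically convex Pareto fronts.*

*Proof.* Theorem 1 covers $d=1$, so let $d\ge2$ and redefine $f$ to be zero outside the open cube. Since $V(x)=0$ when some $x_i=0$, it suffices to show that $V$ is log-concave on $(0,1]^d$.

For $x\in(0,1]^d$, the supremum may be restricted to curves in the open cube with every $\gamma_i'>0$. To see this, note that a monotone curve with $J(\gamma)>0$ spends a single interval of time in the open cube. Restrict it to a compact subinterval, rescale time to $[0,1]$, and replace the result $\gamma(t)$ by $(1-\varepsilon)\gamma(t)+\varepsilon tx$. The loss in $J$ can be made arbitrarily small.

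The integrand of such a curve is continuous, positive, and homogeneous of degree one in $\gamma'$. A $C^1$ change of time therefore makes it constant, equal to $J(\gamma)$.

Let $\gamma$ and $\eta$ be curves of this kind for $x$ and $y$, each with constant integrand, and let $0<\lambda<1$. Then $\sigma=(1-\lambda)\gamma+\lambda\eta$ is admissible for $(1-\lambda)x+\lambda y$. Log-concavity and the arithmetic–geometric mean inequality give

$$f(\sigma)\ge f(\gamma)^{1-\lambda}f(\eta)^\lambda,\qquad\sigma_i'\ge(\gamma_i')^{1-\lambda}(\eta_i')^\lambda.$$

So the integrand of $\sigma$ is everywhere at least $J(\gamma)^{1-\lambda}J(\eta)^\lambda$. Integrating and taking suprema yields $V((1-\lambda)x+\lambda y)\ge V(x)^{1-\lambda}V(y)^\lambda$. ∎

The device of matching two parametrizations before averaging them comes from the usual proof of the one-dimensional Prékopa–Leindler inequality (see [16]).

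## IV. Conclusions

We have proved the convexity theorem of [1] at full strength, including the almost sure limit on which it rests. The probabilistic work reduces to three elementary inequalities, two of which come from deleting a single point. The geometric work reduces to the monotonicity of one integral. With the continuum limit of [15], the conclusion also extends to non-separable log-concave densities.
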